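# Sequential Classification-Based Optimization of Convex Functions and the Price of Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification-based optimizer learns which of its solutions are the best so far. Its sequential form was proposed to save evaluations over the batch form, but the saving has been supported only by experiments and by comparing conditional upper bounds. We determine the saving for convex functions, up to logarithmic factors. We first give a sequential algorithm that learns only whether each new solution beats all earlier ones. For $\epsilon\ge2^{-n}$, it finds an $\epsilon$-optimal solution of any bounded convex function of $n$ variables in $O(n^2\log n\log\frac1\epsilon)$ evaluations, without smoothness. We then prove that, at high accuracy, every rank-based optimizer needs $\Omega(n^2\log\frac1\epsilon)$ bits of feedback, even when each bit summarizes polynomially many evaluations. It follows that keeping $k$ positive solutions from batches of $m\ge k$ multiplies the optimal query complexity by $m/k$, up to logarithmic factors, for $k$ up to about $n/\log\frac1\epsilon$.

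## Introduction

Derivative-free optimizers often discard function values and keep only a division of solutions into good and bad. Classification-based optimization makes this explicit. RACOS (Yu, Qian, and Hu 2016) evaluates a batch, labels the best few solutions as positive, and learns from the labels where to sample next. Motivated by direct policy search, Hu, Qian, and Yu (2017) proposed SRACOS, which labels each solution against the stored ones as soon as it is evaluated. Their work raises two questions. How fast can one optimize with such labels? How much does the sequential mode save?

Existing analyses settle neither. The bound of Hu, Qian, and Yu (2017) and its revision by Han et al. (2025) assume properties of the classifiers produced during the run. Hashimoto, Yadlowsky, and Duchi (2018) obtain linear convergence under a bound on a disagreement coefficient. None of these gives a lower bound for the batch mode.

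With one positive solution, a sequential label says whether the best value has improved. This is also the feedback of simple direct search and of the (1+1) evolution strategy. Rates are known for such methods on smooth functions (Dodangeh and Vicente 2016; Golovin et al. 2020). On nonsmooth convex functions, direct search can stall on a ridge (Kolda, Lewis, and Torczon 2003), and the standard remedy has asymptotic guarantees (Audet and Dennis 2006). In discrete domains, related elitist restrictions can cost an exponential factor (Doerr and Lengler 2017).

Faster methods use information about inferior solutions. Protasov (1996) needs $O(n^2\log n\log\frac1\epsilon)$ function values, and comparison-based methods are allowed to compare arbitrary pairs (Karabag, Neary, and Topcu 2021; Scheinberg and Xiong 2026; Richtárik and Mahran 2026).

For lower bounds, counting the outcomes of selection shows that $\Omega(n\log\frac1\epsilon)$ bits are necessary (Teytaud and Gelly 2006; Fournier and Teytaud 2011). This is too weak to separate the two modes when batches are smaller than the dimension. Recent lower bounds for exact function values (Zhang et al. 2026) count evaluations, so they do not measure what is lost when a batch is reduced to labels.

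In this paper, we show that improvement labels alone attain Protasov's bound. To our knowledge, no bound polynomial in $n$ and $\log\frac1\epsilon$ was known for nonsmooth convex functions with this feedback. We also raise the lower bound on the number of bits by a factor of $n$. Together, the results give nearly matching bounds for both modes.

The next three sections give the background, the algorithm with its complexity, and the conclusion. All proofs are in the appendix.

## Background

Let $n\ge2$ and $X=[0,1]^n$. Let $\mathcal F$ be the set of convex functions $f:X\to[0,1]$, and write $f^*=\inf_X f$. Evaluations are exact. Only their order is used, so the results also cover strictly increasing transformations of $f$, with accuracy measured on $f$.

Algorithm 1 describes the information available to a classification-based optimizer. It restricts neither the learner nor its memory.

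**Algorithm 1** The $(m,k)$ protocol

**Input:** batch size $m$; number of positive solutions $k$.

**Procedure:**

1. Start with an empty list $B^+$ and repeat lines 2 to 4.
2. Choose $m$ solutions, using all earlier observations and random bits.
3. Evaluate them. Replace $B^+$ by the $k$ best among $B^+$ and the new solutions, in order, with ties going to the older solution.
4. Observe $B^+$, but no function values.

RACOS follows this protocol. SRACOS follows it with $m=1$, except that one of its replacing strategies also ranks negative solutions. We call the first solution in $B^+$ the *incumbent*. An evaluation *succeeds* if it is strictly better than the incumbent, and *fails* otherwise.

The *coordinates of* a convex body $P$ are affine coordinates in which its uniform distribution has mean zero and identity covariance. We use two published facts in these coordinates:

- $B(0,1)\subseteq P\subseteq B(0,n+1)$, where $B(x,r)$ is the closed Euclidean ball (Kannan, Lovász, and Simonovits 1995).
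- For every unit vector $c$, the halfspace $c\cdot y\le1/8$ contains at most a fraction $1-1/e+1/8<e^{-1/4}$ of the volume of $P$ (Bertsimas and Vempala 2004).

## Sequential Ridge Cutting

### Algorithm

The algorithm keeps a polytope $P$ as its positive region and shrinks it by cuts near its center. A usual cutting-plane method estimates a subgradient at the center. Here this is impossible when the center is worse than the incumbent, because every nearby evaluation fails.

We therefore search along a random line from the incumbent toward the center. At the minimum on that line, some subgradient is orthogonal to the line and gives the desired cut. However, the minimum may lie on a ridge whose far side is too steep ever to produce a success.

The main observation is that, near this minimum, all subgradients lie almost on one line. The cut can then be recovered from the near side alone. If that side is curved, the difference of two rescaled normals gives the cut. If it is flat, we probe almost parallel to it and learn where it ends. Each probe is slightly deeper than the last, so earlier successes do not hide later ones.

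Let $L=\ln(8/\epsilon)$, and let $C_0$ be a large absolute constant. Let $M$ be the least power of two that is at least $(C_0nL/\delta)^4$, and $E$ the least power of two that is at least $M^{10}/\epsilon$. Put $\kappa=M^{-6}$ and $\omega=E^{-20}$. There are four sub-procedures.

- `Jitter`$(y,\rho)$ is a uniform point of the cube of side $\rho$ centered at $y$. Once a search direction $u$ is defined, one axis of the cube is parallel to $u$.
- `Direction` estimates the direction of an unknown vector $a$ from questions of the form "is $a\cdot v<0$?" (Lemma 1).
- `Normal`$(s)$ runs `Direction`. It answers yes to question $v$ if the current incumbent plus $sv$ succeeds.
- `Line`$(\ell,d)$ searches the segment of length $\ell$ that leaves the incumbent in direction $u$. For $s=\ell,\ell/2,\dots,d$, it tries the current incumbent plus $su$ and, failing that, minus $su$. It skips points outside the segment.

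**Algorithm 2** Sequential ridge cutting

**Input:** accuracy $\epsilon$; failure probability $\delta$.

**Procedure:**

1. Let $P=P_0=[\epsilon/16,1-\epsilon/16]^n$. In the coordinates of $P$, evaluate `Jitter`$(0,1/n)$.
2. For rounds $\nu=1,\dots,\lceil4nL\rceil$, pass to the coordinates of $P$, let $c=$ `Cut`$(\omega^{8\nu})$, and replace $P$ by $\{y\in P:c\cdot y\le1/8\}$.
3. Return the incumbent.

**Algorithm 3** `Cut`$(r)$

1. Let $x_0$ be the incumbent and $\hat g_0=$ `Normal`$(\omega^2r)$. If $\hat g_0\cdot x_0\le1/16$, return $\hat g_0$.
2. Let $u=-x_0/\|x_0\|$ and $\ell_j=2^{-j}\|x_0\|$. Let $J$ be the least index with $\ell_J\le\omega r$. Write $y_j=$ `Jitter`$(x_0+\ell_ju,E^{-3}\ell_j)$.
3. Evaluate $y_J$. Bisect on $\{0,\dots,J\}$ until the incumbent is some $y_j$ such that $j=0$ or $y_{j-1}$ has failed. Put $\ell=\ell_j$ and $\rho=E^{-3}\ell$.
4. If $j>0$, run `Line`$(\ell,\omega^2\rho)$.
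5. Let $x_1$ be the incumbent and $\hat g_1=$ `Normal`$(\omega^7\rho)$. If $\hat g_1\cdot x_1\le1/16$, return $\hat g_1$.
6. Evaluate $x_1+\omega^3\rho u$, and run `Line`$(\omega^2\rho,\omega^5\rho)$.
7. Let $x_2$ be the incumbent and $\hat g_2=$ `Normal`$(\omega^7\rho)$. If $\hat g_2\cdot x_2\le1/16$, return $\hat g_2$.
8. Let $\hat\beta_i=u-\hat g_i/(\hat g_i\cdot u)$ for $i=1,2$. If $\|\hat\beta_2-\hat\beta_1\|>\kappa$, return $\hat\beta_2-\hat\beta_1$, normalized.
9. For $v\perp u$, let `Probe`$(v,t)$ evaluate `Jitter`$\big(x_2+\omega^4\rho\,[v+(\hat\beta_2\cdot v+t)u],\ \omega^5\rho\big)$.
10. Run `Direction` in $u^\perp$, answering yes to its $i$-th question $v$ if `Probe`$(v,6\kappa i)$ succeeds. Call the result $\hat a$.
11. If `Probe`$(-\hat a,M^{-2})$ succeeds, return $\hat a$. Otherwise return $-\hat g_2$.

The algorithm stops and returns the incumbent if an instruction is undefined, a point lies outside $X$, or the budget in Theorem 1 is spent.

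### Query complexity

We use the measure of Hu, Qian, and Yu (2017), in the worst case over $\mathcal F$.

**DEFINITION 1** ($(\epsilon,\delta)$-Query Complexity)
*The $(\epsilon,\delta)$-query complexity of an algorithm is the least $Q$ with the following property. For every $f\in\mathcal F$, with probability at least $1-\delta$, one of the first $Q$ evaluated solutions satisfies $f(x)\le f^*+\epsilon$.*

**THEOREM 1**
*For $0<\epsilon,\delta<1/2$, Algorithm 2 observes only successes and failures, and its $(\epsilon,\delta)$-query complexity is*
$$O\Big(n^2L\log\frac{nL}{\delta}+nL^2\Big).$$
*For $\epsilon\ge2^{-n}$, this is $O(n^2\log\frac n\delta\log\frac1\epsilon)$.*

The theorem needs no condition on the classifiers produced during the run, and no condition number appears in it.

For the lower bound, call an algorithm *rank-based with $B$ bits* if it has two properties. First, its choices depend on $f$ only through the order, including ties, of the solutions already evaluated. Second, for each value of its random seed, at most $2^B$ sequences of evaluated solutions are possible.

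**THEOREM 2**
*Suppose that a rank-based algorithm with $B$ bits makes at most $Q$ evaluations and, for every $f\in\mathcal F$, evaluates an $\epsilon$-optimal solution with probability at least $2/3$. If $n,Q\le\epsilon^{-1/100}$, then*
$$B>\frac{n^2}{100}\log_2\frac1\epsilon .$$

Each bit may be an arbitrary function of the whole ranking. The theorem therefore also covers rank-based evolution strategies and the cross-entropy method.

We can now compare the two modes. Let $Q(m,k)$ be the least $(\epsilon,1/3)$-query complexity of any algorithm that follows the $(m,k)$ protocol.

**THEOREM 3**
*Let $b=\min\{m,k\}$. There is an absolute constant $C$ such that*
$$\frac mb\cdot\frac{n^2\log_2(1/\epsilon)}{100\log_2(m+k)}\ \le\ Q(m,k)\ \le\ C\,\frac mb\cdot n^2L\log n .$$
*The lower bound holds when $\epsilon\le(mn)^{-400}$, and the upper bound when $bL\le n$.*

Suppose both conditions hold. Taking $m=k=1$ shows that Algorithm 2 is optimal within a factor $O(\log n)$. For $m\ge k$, every batch-mode algorithm needs
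$$\Omega\Big(\frac{m}{k\log(m+k)\log n}\Big)$$
times the evaluations of Algorithm 2, whatever classifier it uses. The upper bound shows that the factor $m/k$ is the correct one.

## Conclusion

The label that a sequential classification-based optimizer obtains from its best stored solution suffices for nearly optimal convex optimization. Batches cost, up to logarithmic factors, their size divided by the number of positive solutions.

These results concern the number of exact evaluations. Our algorithm uses polytopes in place of the boxes of SRACOS, and its steps can be as short as $2^{-O(nL\log E)}$. We make no claim about its practical performance. Whether the same rate is possible at moderate precision, or for all functions with convex sublevel sets and no plateaus, remains open.

## Appendix

### Two lemmas

Recovering a direction from signs is standard in comparison-based optimization; see, for example, Karabag, Neary, and Topcu (2021). Lemma 2 adapts an argument of Lee, Sidford, and Vempala (2018).

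**LEMMA 1**
*Let $a\in\mathbb R^q$ with $q\le n$. Suppose that a question $v$ with $\|v\|\le1$ is answered yes if $a\cdot v\le-\tau$, and no if $a\cdot v\ge\tau$. Then $O(n\log M)\le M$ questions give a unit vector which, if $a\ne0$, is within $M^{-8}+16n^2\tau/\|a\|$ of $a/\|a\|$. For $b\le n$, the questions can be asked in $O((n/b)\log M)$ groups of at most $b$.*

*Proof.* Ask each $-e_i$, and flip axes so that all $a_i>-\tau$. A knockout tournament with questions $(e_i-e_j)/2$ finds an index $j$ with $a_j\ge\max_ia_i-2q\tau$.

The error bound is trivial unless $8q^{3/2}\tau\le\|a\|$, and in that case $a_j\ge\|a\|/(2\sqrt q)$. For each $i\ne j$, bisect on $t\in[0,1]$ with questions $(te_j-e_i)/2$. This estimates $a_i/a_j$ within $M^{-8}/(2\sqrt q)+2q\tau/a_j$. Since $\|a/a_j\|\ge1$, normalizing at most doubles the total error.

The sign questions can be asked in parallel, as can the matches in one level of the tournament and the different bisections. ∎

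Put $\xi=E^{-12}$. Call a convex function *flat* on a set if any two of its subgradients at points of the set differ by at most $\xi$.

**LEMMA 2**
*Let $F$ be convex and $E$-Lipschitz in dimension at most $n$, and let $y$ be uniform in a cube of side $\rho$. Then $F$ is flat on $B(y,r)$ except with probability at most $E^{14}r/\rho$.*

*Proof.* Put $s=2\sqrt n\,r$ and
$$S=\sum_i\big[F(y+se_i)+F(y-se_i)-2F(y)\big].$$
Integrate the $i$-th term along $e_i$. What remains is two integrals of first differences, each over a length $s$ and hence at most $Es^2$ in absolute value. Thus $\mathbb E[S]\le2nEs^2/\rho$.

Fix $h_0\in\partial F(y)$. The nonnegative convex function $p\mapsto F(y+p)-F(y)-h_0\cdot p$ is at most $S$ at each $\pm se_i$, and therefore on $B(0,2r)$. So every subgradient on $B(y,r)$ is within $S/r$ of $h_0$. Markov's inequality bounds $\Pr[2S/r>\xi]$ by $16n^2Er/(\xi\rho)\le E^{14}r/\rho$. ∎

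### Proof of Theorem 1

Inequalities between powers of $n$, $M$ and $E$ below hold once $C_0$ is large. The diameter of $P$ in its own coordinates is at most $3n$.

**Setting.** Choose $x^\circ$ with $f(x^\circ)\le f^*+\epsilon/4$. In the original coordinates, the cube
$$D=(1-\epsilon/4)x^\circ+(\epsilon/4)[1/4,3/4]^n$$
lies in $P_0$ and has volume $e^{-nL}$. On $D$ we have $f\le f^*+\epsilon/2$.

Subgradients on $P_0$ have norm at most $16/\epsilon$. For the analysis, extend $f$ from $P_0$ to a convex function on $\mathbb R^n$ with this Lipschitz constant. It is $E$-Lipschitz in the coordinates of every round, because the unit ball of those coordinates lies in $X$.

The polytopes are nested. Hence the linear part of the change from later to earlier coordinates has norm at most $n+1$.

**Number of evaluations.** A round calls `Direction` at most four times. Its line searches use $O(\log E)=O(\log M+L)$ evaluations. Since $J=O(nL\log E)$, line 3 uses $O(\log M)$. The total over all rounds is $O(nL(n\log M+L))$, as claimed.

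**Good events.** Consider any point $y_j$ drawn in line 3, with its own $\ell=\ell_j$ and $\rho=E^{-3}\ell$. Let $\bar y$ be the component of its jitter orthogonal to $u$. Define on $u^\perp$ the convex, $E$-Lipschitz function
$$F(y)=\min_{|s|\le3\ell}f(x_0+\ell u+y+su).$$
We require the following.

- **(G1)** $F$ is flat on $B(\bar y,\omega\rho)$.
- **(G2)** For $d\in\{\omega^2\rho,\omega^5\rho\}$ and all integers $0\le i\le2\ell/d$, the function $f$ is flat on $B(y_j+idu,\omega d)$.
- **(G3)** Let $d=\omega^5\rho$. For each power of two $\lambda\in[1/E,E]$, let $s_\lambda$ be the supremum of those $s$ at which the right derivative of $s\mapsto f(y_j+su)$ is at most $-\lambda$. Whenever $s_\lambda$ is finite, $[s_\lambda-d/M,s_\lambda]$ contains no multiple of $d$.

We also require that $f$ be flat within distance $\omega$ of the initial point, and within distance $\omega^6\rho$ of each probe.

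By Lemma 2 and a union bound, the flatness conditions for one random point fail with probability at most $7E^{-3}$. For (G3), condition on $\bar y$. The jitter along $u$ is uniform on an interval whose length is a multiple of $d$, so each $\lambda$ fails with probability at most $1/M$.

Summing over the run gives failure probability $O(n^2L^3\log^2M/M)\le\delta$. Assume from now on that all these events hold. Assume also, for a contradiction, that every incumbent has value above $f^*+\epsilon$.

**Invariants.** We show that two statements hold at the start of each round.

- **(I1)** $P$ contains every point of $P_0$ that is no worse than the incumbent. In particular, $D\subseteq P$.
- **(I2)** $B(x_0,r)$ lies in $P_0$, and in a set on which $f$ is flat in the coordinates of this or an earlier round.

Both hold initially. They imply that $x_0\in P$ and that subgradients on $B(x_0,r)$ differ by at most $(n+1)\xi$.

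Since $x_0\in P$ and $B(0,1)\subseteq P$, every point of the segment from $x_0+\ell u$ to $0$ is the center of a ball of radius $\ell/(n+1)$ in $P$. The point $y_j$ and all points evaluated in lines 4 to 11 lie within $2\sqrt n\rho$ of this segment, and so do their balls of radius $\omega^6\rho$. The same argument covers the other points tried in line 3. Thus all evaluations are in $P_0$, and $x_1,x_2\in P$.

**Step 1: the normals.** For $i=0,1,2$, choose $g_i\in\partial f(x_i)$. Comparing $x_i$ with a point of $D$ gives $\|g_i\|\ge\epsilon/(6n)$.

The at most $M$ steps of `Normal` stay in the ball supplied by (I2) or (G2). Their answers therefore satisfy Lemma 1 with $a=g_i$ and $\tau=2(n+1)\xi$. Hence
$$\big\|\hat g_i-g_i/\|g_i\|\big\|\le2M^{-8}.$$

Suppose that $\hat g_i\cdot x_i\le1/16$. Every $y\in P$ with $f(y)\le f(x_i)$ has $g_i\cdot(y-x_i)\le0$, and so $\hat g_i\cdot y\le1/8$. The returned cut preserves (I1).

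Otherwise, put $\sigma_i=-g_i\cdot u$. The point $x_i$ is within $1/M$ of $-\lambda u$ for some $0\le\lambda\le n+1$. It follows that
$$\sigma_i\ge\frac{\|g_i\|}{30n}\ge\frac{2M}{E}.\tag{1}$$
For $i=1,2$, the vector $\beta_i=u+g_i/\sigma_i$ lies in $u^\perp$ and satisfies
$$\|\beta_i\|\le30n,\qquad\|\hat\beta_i-\beta_i\|\le\kappa/M.\tag{2}$$

**Step 2: the line searches.** Line 1 lowers the incumbent's value by at most $EM\omega^2r$. By (1) and (I2), $f(y_J)\le f(x_0)-\ell_J/(2E)$, where $\ell_J>\omega r/2$. So $y_J$ succeeds, and line 3 is well defined.

If $j=0$, then $\|x_1\|\le1/16$ and line 5 returns. Otherwise $f(y_{j-1})\ge f(y_j)$, and $y_{j-1}$ is within $2\sqrt n\rho$ of $y_j+\ell u$. Hence
$$f(y_j+\ell u)>f(y_j)-\ell/E.\tag{3}$$

After `Line` has processed the step $s$, the incumbent minimizes $f$ on the grid of spacing $s$ in the segment. This follows by induction: by convexity, a minimizer on the refined grid can be found at the old minimizer or at one of its two new neighbors.

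Suppose that line 5 does not return. By (1) and (3), $x_1$ is not the far end of its segment. So $f(x_1+\omega^2\rho u)\ge f(x_1)$.

By (G2) and (1), the first point in line 6 has value at most $f(x_1)-\omega^3\rho/(2E)$. Line 5 gained at most $EM\omega^7\rho$, so this point succeeds. At the far end of the second segment, the slope along $u$ is nonnegative. Thus, if line 7 does not return, then with $d=\omega^5\rho$,
$$x_2\in x_1+[\omega^3\rho,\,2\omega^2\rho]\,u,\qquad f(x_2+du)\ge f(x_2).\tag{4}$$

Write $g=g_2$ and $\sigma=\sigma_2$. Monotonicity of slopes gives $\sigma\le\sigma_1$. Applying (G3) with $\sigma/2<\lambda\le\sigma$ gives
$$f(x_2+du/M)\le f(x_2)-\sigma d/(2M).$$
Choose $g'\in\partial f(x_2+du)$. By (4), its slope $\sigma'=g'\cdot u$ is at least $\sigma/(2M)\ge1/E$. Define
$$w=\frac{g'-g}{\sigma+\sigma'},\qquad a=w+\frac g\sigma .$$
Then $w\cdot u=1$, $a\cdot u=0$, and $\|w\|,\|a\|\le E^2$.

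For $-1\le c\le1/(2M)$, the vector $\sigma(a+cw)$ is a convex combination of $g$ and $g'$. Therefore, for all such $c$ and all $p$,
$$f(x_2+p)-f(x_2)\ge\sigma(a+cw)\cdot p-Ed.\tag{5}$$

**Step 3: the subgradients are almost collinear.** We claim that every subgradient $h$ at a point of $B(x_2,2\omega^2\rho)$ satisfies
$$\|h-\sigma a-(h\cdot u)w\|\le E^{-7}.\tag{6}$$
The use of partial minimization here is related to the U-Lagrangian of Lemaréchal, Oustry, and Sagastizábal (2000).

Fix $\gamma\in\partial F(\bar y)$. For a unit vector $v\perp u$, let $x_2+\omega\rho(v+\tau_vu)$ attain $F(\bar y+\omega\rho v)$. By (G1) and $F(\bar y)\le f(x_2)$, its value is at most
$$f(x_2)+\omega\rho(\gamma\cdot v+\xi).$$
By the subgradient inequality for $h$, its value is at least
$$f(x_2)+\omega\rho\,h\cdot(v+\tau_vu)-4E\omega^2\rho.$$
So the affine function $\Lambda_v(h)=(h-\gamma)\cdot v+\tau_v\,h\cdot u$ is at most $2\xi$ on all these subgradients. Moreover,
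$$\Lambda_v(h)+\Lambda_{-v}(h)=(\tau_v+\tau_{-v})\,h\cdot u .$$
Taking $h=g$ and $h=g'$, whose slopes have opposite signs, gives $|\tau_v+\tau_{-v}|\le4\xi E$. Hence $|\Lambda_v(h)|\le5\xi E^2$ for all these $h$.

The vector $\bar h=\sigma a+(h\cdot u)w$ has the same $u$-component as $h$. It is an affine combination of $g$ and $g'$ with coefficients at most $E^2$ in absolute value. Thus
$$(h-\bar h)\cdot v=\Lambda_v(h)-\Lambda_v(\bar h)\le15\xi E^4 .$$
This holds for every unit $v\perp u$, which proves (6).

**Step 4: two valid cuts.** Let $y\in P$ with $f(y)\le f(x_2)$.

*(A) If $\|a\|\ge\kappa/2$, every unit vector within $6/M$ of $a/\|a\|$ preserves (I1).*

Use (5) with $c=0$. We have $a\perp u$, and the component of $x_2$ orthogonal to $u$ has norm at most $\sqrt n\rho$. So
$$\frac{a\cdot y}{\|a\|}\le\sqrt n\rho+\frac{Ed}{\sigma\|a\|}\le\frac1M .$$
The error in the direction adds at most $6(n+1)/M$, and the sum is below $1/8$.

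*(B) If $\|a\|\le2M^{-2}$, then $-\hat g_2$ preserves (I1).*

Use (5) with $c=1/(2M)$ and $w=a-g/\sigma$. This gives
$$-\frac{g\cdot(y-x_2)}{\sigma}\le3n(2M+1)\|a\|+\frac{2MEd}{\sigma}\le\frac{13n}M .$$
Since $\|g\|\ge\sigma$, we get $-\hat g_2\cdot(y-x_2)\le1/16$. Line 7 did not return, so $-\hat g_2\cdot y\le0$.

**Step 5: line 8.** Apply (6) to $g_1$, and use (2):
$$\big\|\hat\beta_2-\hat\beta_1-(1-\sigma/\sigma_1)a\big\|\le3\kappa/M .$$
Here $0\le1-\sigma/\sigma_1\le1$. If line 8 returns, case (A) therefore applies. If it does not, then
$$(1-\sigma/\sigma_1)\|a\|\le2\kappa.\tag{7}$$

**Step 6: the probes.** Put $R=\omega^4\rho$. Let $x_2+p$ be the point evaluated by `Probe`$(v,t)$, where $\|v\|\le1$ and $6\kappa\le t\le1$. Then $\|p\|\le40nR$. Define
$$V=\frac{f(x_2+p)-f(x_2)}{\sigma R},\qquad A=\frac{a\cdot p}R,\qquad T=-\frac{g\cdot p}{\sigma R}.$$
By (2) and the size of the jitter, $|A-a\cdot v|\le\kappa/M$ and $|T-t|\le2\kappa/M$. Also $w\cdot p=R(A+T)$. So (5) gives
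$$V\ge a\cdot v+c\,(a\cdot v+t)-\kappa\qquad\text{for }-1\le c\le1/(2M).\tag{8}$$

In the other direction, we claim that
$$a\cdot v+t\le-\kappa\quad\Longrightarrow\quad V\le-t+4\kappa.\tag{9}$$
Under the premise, $s=w\cdot p$ is negative, and $|s|\le E^3R\le\omega^3\rho$. By (4), the point $x_2+su$ lies between $x_1$ and $x_2$. So
$$f(x_2+su)-f(x_2)\le-\sigma_1s.$$
The vector $p-su$ is orthogonal to $w$ and has norm at most $E^3R$. Applying (6) to a subgradient at $x_2+p$ gives
$$f(x_2+p)-f(x_2+su)\le\sigma a\cdot p+E^{-4}R .$$
Adding the two bounds yields
$$V\le-\frac{\sigma_1}{\sigma}\Big[T+\Big(1-\frac\sigma{\sigma_1}\Big)A\Big]+\kappa .$$
By (7), the bracket is at least $t-3\kappa>0$. Since $\sigma_1\ge\sigma$, (9) follows.

Now measure the incumbent's value on the same scale as $V$. After line 7 it lies in $[-\kappa,0]$. By (8) with $c=-1$, just before the $i$-th probe it lies in $[-6\kappa(i-1)-\kappa,\,0]$.

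By (9), that probe succeeds if $a\cdot v\le-7\kappa M$. By (8) with $c=0$, it fails if $a\cdot v\ge\kappa$. So Lemma 1 applies with $\tau=7\kappa M$, and gives
$$\|a\|\ge M^{-3}/3\quad\Longrightarrow\quad\big\|\hat a-a/\|a\|\big\|\le1/M.\tag{10}$$

If the probe in line 11 succeeds, then $V<0$. Inequality (8) with $c=1/(2M)$ and $t=M^{-2}$ then forces $\|a\|\ge M^{-3}/3$. By (10), case (A) applies.

If $\|a\|\ge2M^{-2}$, then (10) and (9) give $V\le-M^{-2}+4\kappa<-7\kappa M$, so the probe succeeds. Failure therefore implies case (B). In all cases (I1) is preserved.

**Completion.** The final incumbent of a round is a probe, or lies within $M\omega^2r$ of $x_0$, or lies within $M\omega^7\rho$ of $x_1$ or $x_2$. Since $\rho\ge\omega r/(2E^3)$, it is the center of a ball of radius $\omega^7r/(4E^3)\ge(n+1)\omega^8r$ with the properties in (I2). So (I2) survives the change of coordinates.

After $\lceil4nL\rceil$ rounds, $P$ has volume less than $e^{-nL}$ but contains $D$. This contradiction shows that some incumbent is $\epsilon$-optimal. Later evaluations cannot make the incumbent worse. ∎

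### Proof of Theorem 2

The idea is that few bits can determine only few parameters of a random function precisely. Some other parameter can then be moved without changing any comparison, and this moves the optimum.

**The functions.** Rescale $X$ to $[-1,1]^n$ and put $q=\lfloor n/2\rfloor$. Write $x=(y,z)$ with $y,z\in\mathbb R^q$, ignoring a possible extra coordinate. Let $A$ be a $q\times q$ matrix of independent standard Gaussians. Let $a_1,\dots,a_q$ be the rows of $A/(20q)$, and let $\bar a$ be their mean. Define
$$f_A(x)=\max_{j\le q}\Big[z_j+a_j\cdot y-\frac1q\sum_iz_i+\frac12\|y\|^2\Big].$$

If $\|A\|_F\le20q$, then $|f_A|\le2n$, and we give the algorithm $1/2+f_A/(4n)\in\mathcal F$. For other $A$, we use any increasing affine rescaling into $[0,1]$.

A maximum is at least a mean, so $f_A(x)\ge\bar a\cdot y+\|y\|^2/2$. When $\|A\|_F\le20q$, equality holds at the feasible point $y=-\bar a$, $z_j=a_j\cdot\bar a$. Every $\epsilon$-optimal solution of the rescaled function then satisfies
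$$\|y+\bar a\|\le\sqrt{8n\epsilon}.\tag{11}$$

Suppose that $B\le n^2\log_2(1/\epsilon)/100$. Fix a seed for which the algorithm finds an $\epsilon$-optimal solution with probability at least $2/3$ over $A$. Put
$$t=30n^{5/2}\sqrt\epsilon,\qquad H=(Qn)^2,\qquad\eta=100Ht,\qquad r=\lceil q^2/2\rceil\ge n^2/18.$$

**Tight tests.** Fix a sequence of evaluated solutions. Each solution contributes $q$ bracketed expressions in the definition of $f_A$. Call the difference of two such expressions a *test*.

There are at most $H$ tests. Each is affine in $A$, and their signs determine the order of the solutions. List them as $T_1,T_2,\dots$ by a fixed rule.

Draw $\eta_1,\dots,\eta_H$ independently and uniformly from $[\eta,2\eta]$, and scan the tests of the actual run. Let $d_i$ be the distance from the gradient of $T_i$ to the span of the gradients of the earlier tight tests. Declare $T_i$

- *tight* if $|T_i(A)|<\eta_id_i$, and
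- *borderline* if $\eta_id_i\le|T_i(A)|<(\eta_i+t)d_i$.

Given $A$ and the earlier thresholds, $d_i$ is fixed. So the probability that some test is borderline is at most $Ht/\eta=0.01$.

Next, fix one of the at most $2^B$ sequences of solutions, and fix the indices of its first $r$ tight tests. These choices determine the corresponding distances $d_i$, which must be positive. Under the unconditioned law of $A$, each chosen test, given the earlier chosen ones, is Gaussian with standard deviation $d_i$. Its absolute value is below $2\eta d_i$ with probability at most $2\eta$. A union bound gives
$$\Pr[\text{at least }r\text{ tests are tight}]\le2^B(2\eta H)^r .$$

The hypotheses imply $\epsilon\le2^{-100}$ and $2\eta H=6000\,Q^4n^{13/2}\sqrt\epsilon\le\epsilon^{1/4}$. Also $2^B\le\epsilon^{-0.18r}$. The probability is therefore at most $\epsilon^{0.07r}<0.01$.

Finally, $\Pr[\|A\|_F>10q]\le0.01$ by Markov's inequality. We can thus fix the thresholds so that the following set $S$ has probability at least $0.63$. It consists of the matrices with $\|A\|_F\le10q$ for which the run finds an $\epsilon$-optimal solution, no test is borderline, and fewer than $r$ tests are tight.

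**Moving the optimum.** Let $A\in S$. Each test depends on $A$ through at most two products $a_j\cdot y$. The tight tests involve fewer than $q^2$ products, so some row $j$ occurs in fewer than $q$ of them.

Choose a unit vector $v$ orthogonal to the vectors $y$ in those products. Let $U$ be the matrix with row $j$ equal to $v$ and all other rows zero. Make these choices by a fixed rule that depends only on the sequence of solutions and its tight tests. Put $A'=A+tU$.

The matrix $U$ is orthogonal to the gradients of all tight tests. So the tight tests keep their values, and any other test $T_i$ changes by at most $td_i$. No test is borderline, so all tests keep their signs.

The run on $A'$ therefore evaluates the same solutions and ranks them in the same order. By induction on $i$, it also has the same tight tests, and hence the same $U$. Consequently, the map $A\mapsto A'$ is injective on $S$, and it is a translation on each of finitely many pieces.

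Under this map, the Gaussian density is multiplied by at least $\exp(-10qt-t^2/2)\ge0.99$. So the image of $S$ has probability at least $0.62$.

However, $\bar a$ has moved by $t/(20q^2)>2\sqrt{8n\epsilon}$, while the best evaluated solution is unchanged. By (11), the algorithm fails on the whole image. This contradicts its failure probability of at most $1/3$. ∎

### Proof of Theorem 3

**Lower bound.** Given the past, a batch has at most $(m+k)^b$ outcomes. For $k\le m$, count the ordered lists of length $k$. For $m<k$, each new solution takes one of $k$ positions or is absent.

An algorithm with $Q$ evaluations is therefore rank-based with $(Q/m)\,b\log_2(m+k)$ bits. If $Q\le\epsilon^{-1/100}$, Theorem 2 gives the claim.

Otherwise put $\lambda=\epsilon^{-1/200}\ge(mn)^2\ge4$. Since $\lambda\ge2\log_2\lambda$,
$$Q>\lambda^2\ge(mn)^2\log_2(1/\epsilon)/100,$$
which is stronger than the claim.

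**Upper bound.** Run Algorithm 2 with $\delta=1/3$, asking the questions of `Direction` in groups of at most $b$. Every other evaluation forms a group of its own. Fill each batch with copies of the incumbent. Since $b\le k$, the list $B^+$ reveals exactly which members of the group beat the old incumbent, and which solution is the new incumbent.

The proof of Theorem 1 still applies. In Step 1, all questions of a group start from the same point of the flat ball. In Step 6, the $i$-th probe is compared with the incumbent at the start of its group, whose rescaled value still lies in $[-6\kappa(i-1)-\kappa,\,0]$.

By Lemma 1, a round takes $O((n/b)\log M+L)$ batches. When $bL\le n$, this is $O((n/b)\log n)$. There are $O(nL)$ rounds and $m$ evaluations per batch, which gives the upper bound. ∎
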